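# An Elementary Convergence Proof for the Scene-Adapted Plug-and-Play Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Plug-and-play methods solve imaging inverse problems by calling a denoiser inside a splitting algorithm. Teodoro, Bioucas-Dias, and Figueiredo obtained convergence of the alternating direction method of multipliers with a fixed-weight Gaussian mixture denoiser by appealing to a theorem of Eckstein and Bertsekas. We give a direct proof in three short steps, using one convexity inequality, telescoping sums, and one convergent subsequence. It needs no duality, monotone operator, or fixed-point theory. It also covers feasible problems with no Lagrange multiplier, which the original statement includes but the Eckstein–Bertsekas guarantee does not.

## 1. Introduction

A denoiser can serve as the prior in an imaging inverse problem. In the *plug-and-play* (PnP) approach of Venkatakrishnan *et al.* [1], it replaces one proximity operator in the *alternating direction method of multipliers* (ADMM). Teodoro *et al.* [2, 3] use a patch denoiser based on a *Gaussian mixture model* (GMM), with weights learned from another image of the same scene and then frozen. Their main result [2, Theorem 2] is that the algorithm converges, the limit being the minimizer of an explicit cost function.

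Their proof identifies the denoiser as a proximity operator and then invokes Eckstein and Bertsekas [4]. That citation carries most of the work: it views ADMM as Douglas–Rachford splitting on the dual problem, and the latter as a proximal point method for a maximal monotone operator. Other analyses of linear denoisers likewise call on convergence theorems for ADMM [5, 6] or for averaged operators [7]. These theorems, like the direct Lyapunov proof in [8], start from a saddle point or fixed point, whose existence must be assumed or proved under a constraint qualification. Contraction arguments avoid that step, but require strongly convex [9] or quadratic [10, 11] data terms. For problems without a saddle point, the closest work we know is by Ryu *et al.* [12]. They prove asymptotic feasibility and optimality of averaged objective values, and identify the limit of the iterates *if* it exists.

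We compare each iterate with the next one, so no saddle point is needed. This gives three improvements:

1. A short, self-contained argument replaces the ADMM convergence theory. The existence of the minimizer comes out of the same argument.
2. The theorem is proved for arbitrary closed, proper, convex data terms, with no constraint qualification.
3. One quadratic form replaces the patch partition and the two uses of Weyl's inequality in [2].

Several ingredients are borrowed. The regularizer is that of [2]. The estimate in our first step is the classical Douglas–Rachford estimate of Lions and Mercier [13], applied to consecutive iterates as by He and Yuan [14]. Following an increasing dual value, when there may be no dual solution, is familiar from Dykstra's algorithm [15]. The telescoping in our last step has a counterpart in [12, Lemma 5]. Our contribution is the way these ideas are combined, and none of the cited results is assumed.

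Sections 2 and 3 recall the algorithm and the denoiser, and Section 4 proves the theorem. Section 5 treats the application in [2], where the proof becomes shorter still. Section 6 concludes.

## 2. Alternating Direction Method of Multipliers

Consider the problem

$$
\min_{x\in\mathbb R^n}\ \sum_{j=1}^J g_j(H_jx), \tag{1}
$$

where the $H_j$ are matrices and the $g_j:\mathbb R^{m_j}\to\mathbb R\cup\{+\infty\}$ are closed (lower semicontinuous), proper, and convex. Stack the $H_j$ into a matrix $H$, and write $g(v)=\sum_j g_j(v_j)$ for a block vector $v=(v_1,\dots,v_J)$. Given $\rho>0$ and arbitrary $v^0,u^0$, the version of ADMM known as SALSA [16] computes

$$
x^{k+1}=\arg\min_x\ \|Hx-v^k-u^k\|^2, \tag{2}
$$

$$
v_j^{k+1}=\arg\min_{w}\ g_j(w)+\frac{\rho}{2}\|H_jx^{k+1}-w-u_j^k\|^2,\qquad j=1,\dots,J, \tag{3}
$$

$$
u^{k+1}=u^k-Hx^{k+1}+v^{k+1}. \tag{4}
$$

As in [2], the last block acts on the image itself, so $H_J=I$. Thus (2) has a unique solution, characterized by the normal equation

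$$
H^T(v^k+u^k-Hx^{k+1})=0. \tag{5}
$$

## 3. Plug-and-Play with a Scene-Adapted Prior

Let $P_i$ extract the $i$-th of $N$ patches, each with $n_p$ pixels. With unit stride and periodic boundaries, $\sum_iP_i^TP_i=n_pI$. Let $C_1,\dots,C_K$ be the covariances of the GMM and $\sigma^2>0$ the noise variance. Scene adaptation fixes weights $\beta_m^i\ge0$, with $\sum_m\beta_m^i=1$ for each patch $i$. The denoiser analysed in [2] is multiplication by

$$
W=\frac1{n_p}\sum_{i=1}^N\sum_{m=1}^K\beta_m^i\,P_i^TS_mP_i,\qquad S_m=C_m(C_m+\sigma^2I)^{-1}. \tag{6}
$$

The *PnP-ADMM algorithm* is (2)–(4), with the update (3) for $j=J$ replaced by

$$
v_J^{k+1}=W(x^{k+1}-u_J^k). \tag{7}
$$

## 4. Convergence of the PnP-ADMM Algorithm

### 4.1. Analysis of the Denoiser

We need only one property of $W$, which is Lemma 1 of [2]. A shorter proof is in the Appendix.

**Lemma 1.** *If $C_1,\dots,C_K$ are positive definite, then $W$ is symmetric and its eigenvalues lie in $(0,1)$.*

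Hence $A=W^{-1}-I$ is symmetric, with smallest eigenvalue $\mu>0$. Set $g_J(w)=\frac\rho2w^TAw$, so that the cost in (1) becomes

$$
\Phi(x)=g(Hx)=\sum_{j<J}g_j(H_jx)+\frac\rho2\,x^T(W^{-1}-I)x. \tag{8}
$$

Dividing every $g_j$ by $\rho$ and setting the penalty to $1$, with $W$ held fixed, changes neither the iterates nor the minimizers. We therefore take $\rho=1$ from now on.

**Lemma 2.** *For $k\ge1$, the value $g(v^k)$ is finite, $u_J^k=-Av_J^k$, and for every $v$,*

$$
g(v)\ \ge\ g(v^k)-\langle u^k,v-v^k\rangle+\frac\mu2\|v_J-v_J^k\|^2. \tag{9}
$$

**Proof:** By (4), $H_jx^k-u_j^{k-1}=v_j^k-u_j^k$. For $j<J$, the optimality condition for (3) therefore says that $g_j(v_j^k)$ is finite and that $-u_j^k$ is a subgradient of $g_j$ at $v_j^k$. For $j=J$, (7) reads $v_J^k=W(v_J^k-u_J^k)$, that is, $-u_J^k=Av_J^k=\nabla g_J(v_J^k)$. The quadratic $g_J$ exceeds its tangent at $v_J^k$ by at least $\frac\mu2\|v_J-v_J^k\|^2$. Summing over $j$ gives (9). $\blacksquare$

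### 4.2. Convergence Proof

The next result is Theorem 2 of [2], with the limit spelled out. We state explicitly that the problem must be feasible. This is tacit in [2], and Section 4.3 shows that convergence can fail otherwise.

**Theorem 1.** *Let $g_1,\dots,g_{J-1}$ be closed, proper, and convex, let $C_1,\dots,C_K$ be positive definite, and suppose that $\Phi$ is finite at some point. Then $\Phi$ has a unique minimizer $x^*$. From any initialization, the PnP-ADMM iterates satisfy $x^k\to x^*$ and $v^k\to Hx^*$.*

**Proof:** Throughout, $k\ge1$. Write $\Delta x^k=x^{k+1}-x^k$, and similarly for $v$ and $u$.

*Step 1: the increments of $x^k$ and $v^k$ are square-summable.* Let

$$
a=\Delta v^k,\qquad b=\Delta u^k,\qquad h=H\Delta x^{k+1}.
$$

Taking differences in (5) gives $\langle h,a+b-h\rangle=0$. Adding (9) at index $k$ with $v=v^{k+1}$ to (9) at index $k+1$ with $v=v^k$ gives $-\langle a,b\rangle\ge\mu\|a_J\|^2$. Therefore

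$$
\begin{aligned}
\|a-b\|^2-\|h-b\|^2&=\|a-h\|^2-2\langle a,b\rangle+2\langle h,a+b-h\rangle\\
&\ge\|a-h\|^2+2\mu\|a_J\|^2 .
\end{aligned}\tag{10}
$$

By (4), $h-b=\Delta v^{k+1}-\Delta u^{k+1}$, so the left side telescopes. Thus $a-h$ and $a_J$ are square-summable in $k$. The same follows in turn for $h_J=\Delta x^{k+1}$, for $h=Hh_J$, and for $a=\Delta v^k$. The sequence $e^k=H^Tu^k$ is square-summable too, since (4) and (5) give $e^{k+1}=H^T\Delta v^k$.

*Step 2: the Lagrangian values converge.* Define

$$
r^k=v^k-Hx^k=u^k-u^{k-1},\qquad \ell_k=g(v^k)+\langle u^k,r^k\rangle .
$$

Adding $\langle u^k,v-Hx\rangle$ to both sides of (9) gives, for all $x$ and $v$,

$$
g(v)+\langle u^k,v-Hx\rangle\ \ge\ \ell_k-\langle e^k,x-x^k\rangle+\frac\mu2\|v_J-v_J^k\|^2. \tag{11}
$$

We use this inequality twice. At $(x,v)=(x^{k+1},v^{k+1})$, its left side is $\ell_{k+1}-\|r^{k+1}\|^2$, so

$$
\ell_{k+1}-\ell_k+\langle e^k,\Delta x^k\rangle\ \ge\ \|r^{k+1}\|^2. \tag{12}
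$$

At $v=Hx$, its left side is $\Phi(x)$. Splitting $x-x^k=(x-v_J^k)+r_J^k$ and using $\langle e,w\rangle\le\frac1\mu\|e\|^2+\frac\mu4\|w\|^2$, we get

$$
\Phi(x)\ \ge\ \ell_k+\frac\mu4\|x-v_J^k\|^2-\varepsilon_k,\qquad \varepsilon_k=\frac1\mu\|e^k\|^2+\langle e^k,r_J^k\rangle. \tag{13}
$$

Here $\varepsilon_k\to0$, because $e^k\to0$ and $r_J^{k+1}=-A\Delta v_J^k\to0$. Choosing $x$ with $\Phi(x)<\infty$ shows that $\ell_k$ is bounded above.

By Step 1 and Cauchy–Schwarz, the series $\sum_k\langle e^k,\Delta x^k\rangle$ converges. The sequence $\ell_k+\sum_{i=1}^{k-1}\langle e^i,\Delta x^i\rangle$ is therefore bounded above, and by (12) its increments are at least $\|r^{k+1}\|^2$. Hence $r^k\to0$, and $\ell_k$ has a finite limit $\ell$. Since $v_J^k-x^k\to0$, (13) yields

$$
\Phi(x)\ \ge\ \ell+\frac\mu4\limsup_{k\to\infty}\|x-x^k\|^2\qquad\text{for every }x. \tag{14}
$$

In particular, $(x^k)$ is bounded.

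*Step 3: the value $\ell$ is attained.* We have $2\langle u^k,r^k\rangle\ge\|u^k\|^2-\|u^{k-1}\|^2$. A nonnegative sequence cannot keep decreasing by a fixed positive amount, so $\limsup_k\langle u^k,r^k\rangle\ge0$. By the definition of $\ell_k$, this gives $\liminf_k g(v^k)\le\ell$.

Take a subsequence that realizes this lower limit and along which $x^k$ converges, say to $x^*$. Along it, $v^k=Hx^k+r^k\to Hx^*$. Since $g$ is closed, $\Phi(x^*)\le\ell$.

Setting $x=x^*$ in (14) now shows that the whole sequence $x^k$ converges to $x^*$, and so $v^k\to Hx^*$. For arbitrary $x$, (14) then gives $\Phi(x)\ge\Phi(x^*)+\frac\mu4\|x-x^*\|^2$, so $x^*$ is the unique minimizer. $\blacksquare$

### 4.3. Multipliers and Feasibility

The proof is complete. This subsection describes what happens to $u^k$ and examines the hypotheses.

Call $u^*$ a *multiplier* if $H^Tu^*=0$ and $-u^*$ is a subgradient of $g$ at $Hx^*$. Passing to the limit in (9) and in $H^Tu^k\to0$ shows that every cluster point of $(u^k)$ is a multiplier. If there is no multiplier, then $\|u^k\|\to\infty$.

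If a multiplier $u^*$ exists, the constant sequence $(x^*,Hx^*,u^*)$ satisfies (4), (5), and (9). The derivation of (10) then applies verbatim to

$$
a=v^k-Hx^*,\qquad b=u^k-u^*,\qquad h=H(x^{k+1}-x^*). \tag{15}
$$

It shows that $\|(v^k-u^k)-(Hx^*-u^*)\|$ is nonincreasing. So $(u^k)$ is bounded, and taking $u^*$ to be one of its cluster points gives $u^k\to u^*$. Thus *the dual iterates converge exactly when a multiplier exists*.

For the following two examples, take $n=2$, $J=3$, all $H_j=I$, and $W=\frac12I$ (one-pixel patches, $K=1$, $C_1=\sigma^2=1$). Write points of the plane as $(s,t)$. Let $g_1$ be the indicator function of a closed convex set $D$, and $g_2$ that of the axis $t=0$.

**A multiplier need not exist.** Let $D$ be the unit disc centred at $(1,1)$. The only feasible point is $x^*=(1,0)$. There, all subgradients of $g_1$ and $g_2$ are vertical, while $\nabla g_3(x^*)=(1,0)$, so there is no multiplier. The convergence assertion of [4, Theorem 8] assumes a Kuhn–Tucker pair, although the version quoted in [2] asks only for a minimizer. This example is therefore outside the reach of [4], but Theorem 1 covers it.

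**Feasibility cannot be dropped.** Let $D=\{(s,t):t\ge\exp(-s)\}$, and suppose that $x^k\to(\bar s,\bar t)$. Step 1 does not use feasibility, so $r_3^k\to0$ and $r_1^k+r_2^k+r_3^k=e^k-e^{k-1}\to0$. Since $u_2^k$ is vertical and $v_2^k$ lies on the axis, $r_2^k\to(0,-\bar t)$. Hence $r_1^k\to(0,\bar t)$, which gives $u_1^k/k\to(0,\bar t)$ and $v_1^k\to(\bar s,2\bar t)\in D$. In particular, $\bar t>0$. The subgradient inequality says that $\langle u_1^k,y-v_1^k\rangle\ge0$ for all $y\in D$. Dividing by $k$ and passing to the limit gives $t\ge2\bar t>0$ throughout $D$, which is false. So $(x^k)$ does not converge.

## 5. Application: Hyperspectral Sharpening

In the sharpening problem of [2], $J=3$, and the data terms $g_1,g_2$ are convex quadratics. Denoising each latent image separately corresponds, after reordering coordinates, to a block-diagonal matrix with blocks of the form (6). This matrix inherits the conclusion of Lemma 1, so our proof applies.

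Here Steps 2 and 3 can even be omitted. The cost $\Phi$ is a quadratic with positive definite Hessian, so its minimizer $x^*$ solves a nonsingular linear system, and $u^*=-\nabla g(Hx^*)$ is a multiplier. Telescoping (10) with the choice (15) gives directly

$$
\sum_k\left(\|x^k-x^*\|^2+\|v^k-Hx^*\|^2\right)<\infty .
$$

## 6. Conclusion

The convergence of scene-adapted PnP-ADMM follows from the normal equation (5), the dual update (4), and the inequality (9). The strong convexity supplied by the denoiser makes the primal increments square-summable. The Lagrangian values then increase up to a summable error, and their limit identifies both the minimizer and the limit of the iterates. The argument applies unchanged to any symmetric linear denoiser with eigenvalues in $(0,1)$.

## Appendix: Proof of Lemma 1

Each $S_m=I-\sigma^2(C_m+\sigma^2I)^{-1}$ is symmetric, and hence so is $W$. The eigenvalues of $S_m$ have the form $c/(c+\sigma^2)$ with $c>0$, so one interval $[\lambda_-,\lambda_+]\subset(0,1)$ contains them for all $m$. For any $y$,

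$$
y^TWy=\frac1{n_p}\sum_{i,m}\beta_m^i\,(P_iy)^TS_m(P_iy),\qquad \|y\|^2=\frac1{n_p}\sum_{i,m}\beta_m^i\,\|P_iy\|^2 .
$$

Comparing the sums term by term gives $\lambda_-\|y\|^2\le y^TWy\le\lambda_+\|y\|^2$. $\blacksquare$
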